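\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Tr}{\mathrm{Tr}\,}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{Rigidity of the duality between\\ external source and characteristic polynomial}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when the Hermitian matrix integral with potential $W$ and source
$e^{i\Tr XA}$ is, as a function of the eigenvalues of $A$, a limit of averaged
products of characteristic polynomials of random Hermitian matrices. The sizes
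and laws of these matrices, and the real normalizing factors, are arbitrary. We
answer this for real potentials such that $e^{-W}$ has all exponential moments
and unbounded support. A representation exists for all sizes of $X$, or
equivalently for infinitely many even sizes, if and only if $e^{-W}$ belongs to
the class found by Newman in connection with the Lee--Yang theorem. Among
polynomials, only even quadratic and quartic potentials qualify. For Newman's
weights, the determinantal $\mathrm U(N|M)$ partition function with $N\ge M$,
taken with suitable contours and a boundary term, is also a limit of averaged
ratios of characteristic polynomials.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Matrix integrals enter random matrix theory in two ways. They define the
ensembles, and they also appear as answers: the scaling limit of a correlation
function of a large matrix is often an integral over a small one. The typical
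answer is the model with an external source
$A=\mathrm{diag}(a_1,\dots,a_N)$,
\begin{equation}\label{ZN}
 \cZ_N(a)=\frac{\int dX\,e^{-\Tr W(X)+i\Tr XA}}{\int dX\,e^{-\Tr W(X)}}\,,
\end{equation}
where $X$ is an $N\times N$ Hermitian matrix.

The reason is the duality of Br\'ezin and Hikami~\cite{BH1,BH2}. In the Gaussian
model it turns the arguments of $N$ characteristic polynomials into the source of
a size $N$ integral. It has been extended to $\beta$-ensembles~\cite{Des} and to
supermatrices~\cite{DE}; see~\cite{For} for a review. Its scaling limits give the
cubic Kontsevich integral at a spectral edge and a quartic integral at a closing
gap~\cite{BH2,DL}. Potentials of higher degree arise from a two-matrix
model~\cite{HHKS}, or by tuning the Gaussian source so that sums of its inverse
powers cancel~\cite{BH3}. Fourth powers, however, can cancel only for a non-real
source.

Kimura~\cite{Kim} showed that a duality between source and characteristic
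polynomial survives for an arbitrary potential, even for supermatrices, as an
identity up to Fourier transformation. This suggests a converse question. For
which potentials is the source literally a characteristic polynomial, averaged
over a probability measure?

We say that $\cZ_N$ \emph{has a Hermitian dual} if there are an open interval
$I$, random Hermitian matrices $H_\nu$ and non-random functions $g_\nu:I\to\R$
such that
\begin{equation}\label{dual}
 \cZ_N(a)=\lim_{\nu\to\infty}\E\prod_{j=1}^N g_\nu(a_j)\det(a_j-H_\nu)\,,
 \qquad a\in I^N .
\end{equation}
We only require the expectations to exist. The size and the law of $H_\nu$ are
arbitrary, and all the data may depend on $N$. Centering and rescaling of the
spectrum are absorbed in $H_\nu$.

We put $w=e^{-W}\ge0$, allowing $W=+\infty$. We call $w$ \emph{admissible} if
$\int w(x)e^{sx}dx<\infty$ for every real $s$ and the measure $w(x)dx$ has
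unbounded support.

\begin{theorem}\label{main}
For an admissible weight the following are equivalent.
\begin{itemize}
\item[(i)] $\cZ_N$ has a Hermitian dual for infinitely many even $N$.
\item[(ii)] For every $n\ge1$, the kernel $\cZ_{2n}(z,\overline{z'})$ on
 $\C^n\times\C^n$ is positive semidefinite.
\item[(iii)] Almost everywhere,
\begin{equation}\label{newman}
 w(x)=Kx^{2m}e^{-\alpha x^4-\beta x^2}
 \prod_j\Big(1+\frac{x^2}{c_j^2}\Big)e^{-x^2/c_j^2}\,.
\end{equation}
Here $K>0$, $m\in\mathbb Z_{\ge0}$, $c_j>0$, $\sum c_j^{-4}<\infty$ and
$\beta\in\R$. Either $\alpha>0$, or $\alpha=0$ and
$0<\beta+\sum c_j^{-2}\le\infty$. The product may be finite or empty.
\item[(iv)] $\cZ_N$ has a Hermitian dual for every $N$.
\end{itemize}
\end{theorem}

The weights \eqref{newman} were found by Newman~\cite{New}, who used them to
prove that the de Bruijn--Newman constant is finite. The main content of the
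theorem is that (i) forces this form. It is known that the spectral density of a
Wigner-type matrix has only square root and cubic root
singularities~\cite{AEK}, with Pearcey statistics at the latter~\cite{EKS}. Those
results concern a specified family of ensembles. Theorem~\ref{main} excludes the
sextic integral of large even size, for example, for all ensembles at once.

In Sec.~\ref{sec:pos} we derive positivity from \eqref{dual}. In size two it
amounts to the Lee--Yang property of $w$. In Sec.~\ref{sec:damp} we use Kimura's
Fourier duality to trade many large source eigenvalues for a polynomial factor in
the weight. We prove that this factor can be tuned to converge to
$e^{-\tau x^2}$, with no regularity assumption on $W$. Positivity is therefore
inherited by $e^{-\tau x^2}w$, and Newman's theorem applies. In
Sec.~\ref{sec:super} we prove the converse from the Gaussian duality, in a form
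that includes the supermatrix model and ratios of characteristic polynomials.

\section{Matrix model with external source and positivity}\label{sec:pos}

Throughout, $w$ is admissible. The symbol $\doteq$ means equality up to a nonzero
factor independent of the variables $a$ and $b$. The
Harish-Chandra--Itzykson--Zuber (HCIZ) formula gives
\begin{equation}\label{det}
 \cZ_N(a)\doteq\frac1{\Delta_N(a)}\det_{1\le j,k\le N}Q^{(k-1)}(a_j)\,,
 \qquad Q(a)=\int dx\,w(x)e^{iax}\,,
\end{equation}
where $\Delta_N$ is the Vandermonde determinant. The function $\cZ_N$ is entire
and symmetric, and it is positive when all the $a_j$ are imaginary. We write
$\cZ_N[w]$ when the weight must be specified. If the entries of a determinant
like \eqref{det} converge locally uniformly, then so does its quotient by
$\Delta_N$, as one sees by taking divided differences.

Let $(P_n)$ denote the property in Theorem~\ref{main}(ii) for a single $n$.

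\begin{lemma}\label{lem:pos}
If $\cZ_{2n}$ has a Hermitian dual, then $(P_n)$ holds. If $(P_n)$ holds for some
$n$, then $w$ is even.
\end{lemma}

\begin{proof}
The random function $F_\nu(a)=\prod_{j\le n}g_\nu(a_j)\det(a_j-H_\nu)$ is real on
$I^n$. Thus $\cZ_{2n}(a,a')=\lim\E F_\nu(a)F_\nu(a')$ is positive semidefinite
there. Taking limits of finite differences at a point $a^0\in I^n$, we find that
its matrix of Taylor coefficients at $(a^0,a^0)$ is positive semidefinite. The
Taylor series converges everywhere, and this gives $(P_n)$.

Under $(P_n)$ the kernel is both Hermitian and symmetric on $\R^n$, so $\cZ_{2n}$
is real on $\R^{2n}$. It is the characteristic function of a unitarily invariant
random matrix $X$, so $X$ and $-X$ have the same law. Hence
$\prod w(x_j)=\prod w(-x_j)$ almost everywhere. Now integrate out all variables
but one.
\end{proof}

The case $n=1$ is a form of the classical description of the Laguerre--P\'olya
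class by logarithmic derivatives. Related criteria involving Wronskians are
discussed in~\cite{DX}.

\begin{lemma}\label{lem:two}
Property $(P_1)$ holds if and only if
\begin{equation}\label{LP}
 Q(a)=Q(0)\,e^{-\gamma_0a^2}\prod_k\Big(1-\frac{a^2}{\ell_k^2}\Big),
 \qquad \gamma_0\ge0,\quad \ell_k>0,\quad \sum_k\ell_k^{-2}<\infty .
\end{equation}
In this case $\int w(x)e^{\theta x^2}dx<\infty$ for some $\theta>0$.
\end{lemma}

\begin{proof}
Under either condition $Q$ is real and even. Put $\mu=-Q'/Q$. Since $\mu'(0)>0$,
formula \eqref{det} reads
\begin{equation}
 \cZ_2(a,a')=C\,Q(a)Q(a')\,\frac{\mu(a)-\mu(a')}{a-a'}\,,\qquad C>0 .
\end{equation}
By $(P_1)$ we have $\mathrm{Im}\,\mu\ge0$ in the upper half plane, away from the
poles of $\mu$. There can then be no poles in that half plane. The Herglotz
representation of the odd meromorphic function $\mu$ is
\[
 \mu(a)=2\gamma_0a+\sum_k\frac{2a}{\ell_k^2-a^2}\,,
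\]
where the $\ell_k$ are the positive zeros of $Q$, repeated according to
multiplicity. Integration gives \eqref{LP}. Conversely, under \eqref{LP} the
divided difference of $\mu$ is
$2\gamma_0+\sum_{k,\pm}(a\pm\ell_k)^{-1}(a'\pm\ell_k)^{-1}$, which gives $(P_1)$.

Finally, \eqref{LP} implies $\int we^{sx}dx\le Q(0)e^{C's^2}$ for some $C'>0$.
Integrating against $e^{-2C's^2}ds$ proves the last claim.
\end{proof}

To use the other conditions $(P_n)$ we will need the following result; see also
\cite[Theorem 10]{NW}.

\medskip\noindent\textbf{Newman's theorem}~\cite{New}.
\emph{Let $w\ge0$ be even and integrable, with $\int w>0$. The Fourier transform
of $e^{-\tau x^2}w$ has only real zeros for every $\tau>0$ if and only if $w$ has
the form \eqref{newman}.}

\section{Characteristic polynomial average and Gaussian damping}\label{sec:damp}

In this section $w$ is admissible and even. We show that the model with weight
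$e^{-\tau x^2}w$ is obtained from larger models with weight $w$, by sending
complex conjugate pairs of source eigenvalues to infinity.

\subsection*{Symmetric source}

Fix $t>0$. Let $\cE_{n,j}$ be the space of real solutions of
$\partial^j(\partial^2-t^2)^nu=0$. It is spanned by $x^ke^{\pm tx}$ with $k<n$
and $x^k$ with $k<j$. We use a standard consequence of Rolle's theorem. If a
constant coefficient equation of order $d$ has real characteristic roots, then a
nonzero real solution has at most $d-1$ real zeros, counted with multiplicity.

The next lemma is the usual oscillation theory of multiple orthogonal
polynomials, whose relation to the external source model is due to Bleher and
Kuijlaars~\cite{BK}.

\begin{lemma}\label{lem:mop}
For $n\ge1$ and $j\ge0$ there is a unique monic polynomial $p_j$ of degree $2n+j$
such that $\int p_juw\,dx=0$ for all $u\in\cE_{n,j}$. No nonzero polynomial of
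smaller degree has this property. The polynomial $p_j$ has parity $(-1)^j$ and
depends continuously on $t$. Its zeros are real and simple, and they strictly
interlace with those of $p_{j+1}$.
\end{lemma}

\begin{proof}
Let $p\neq0$ be a real polynomial orthogonal to $\cE_{n,j}$, and suppose it has
$r<2n+j$ sign changes. The kernel of an order $r+1$ factor of
$\partial^j(\partial^2-t^2)^n$ contains some $u\ne0$ vanishing at these $r$
points. These are then its only zeros, and they are simple. Thus $pu$ has
constant sign, contradicting orthogonality.

So $p$ has at least $2n+j$ sign changes. In particular the pairing of
$\cE_{n,j}$ with polynomials of degree less than $2n+j$ is nondegenerate. All
claims except interlacing follow. A nonzero real combination of $p_j$ and
$p_{j+1}$ has at least $2n+j$ sign changes and degree at most $2n+j+1$, so it has
no multiple real zero. Hence the Wronskian of $p_j$ and $p_{j+1}$ does not vanish
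on $\R$, and their zeros interlace.
\end{proof}

Let $T$ be the source consisting of $n$ copies of $it$ and $n$ copies of $-it$.
In the determinant \eqref{det} for $\cZ_{2n+k}(a_1,\dots,a_k,T)$, the confluent
rows pair polynomials with $\cE_{n,0}$. In the basis
$1,x,\dots,x^{2n-1},p_0,\dots,p_{k-1}$ the matrix is block triangular, and its
size $2n$ block is invertible. Therefore
\begin{equation}\label{reduce}
 \cD_k(a):=\frac{\cZ_{2n+k}(a,T)}{\cZ_{2n+k}(0,T)}
 \prod_{l=1}^k\Big(1+\frac{a_l^2}{t^2}\Big)^n
 \doteq\frac1{\Delta_k(a)}\det_{1\le l,j\le k}
 \int dx\,p_{j-1}(x)w(x)e^{ia_lx}\,.
\end{equation}
This is the form in which we use the Fourier duality of~\cite{Kim}. Indeed,
$\det p_{j-1}(\lambda_l)/\Delta_k(\lambda)$ is proportional to the average of
$\prod_l\det(\lambda_l-X)$ in the size $2n$ model with source $T$.

Restricting the kernel in $(P_{n+l})$ to the points $(z,it,\dots,it)$ with
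$z\in\C^l$, we obtain
\begin{equation}\label{inherit}
 (P_{n+l})\quad\Longrightarrow\quad
 \cD_{2l}(z,\overline{z'})\ \text{is positive semidefinite on }\C^l .
\end{equation}

Let $r_1<\dots<r_n$ be the positive zeros of $p_0$, and put
\begin{equation}
 f(x)=\prod_{k=1}^n\Big(1-\frac{x^2}{r_k^2}\Big),\qquad
 S=\sum_{k=1}^n\frac1{r_k^2}\,,\qquad
 \cL(s)=\int dx\,f(x)w(x)e^{sx}\,.
\end{equation}
These depend on $n$ and $t$. If $S=\tau$ and $r_1\to\infty$, then
$f\to e^{-\tau x^2}$. The difficulty is to show that no zero stays at a finite
distance while $S$ is held fixed.

\subsection*{Opening a gap}

We control $r_1$ by an inequality in the spirit of the
Chebyshev--Markov--Stieltjes inequalities. First we construct the comparison
functions.

\begin{lemma}\label{lem:U}
Let $0<s<t$, $k\ge0$ and $0<\rho_1<\dots<\rho_k$. There is a function
\[
 U(x)=\kappa\cosh sx+u(x),\qquad u\in\cE_{k,0}\ \text{even},
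\]
with $U(0)=1$ that vanishes at $\rho_1,\dots,\rho_k$. For any such function, the
points $\pm\rho_j$ are its only real zeros and are simple. Moreover $\kappa\ge1$,
and $U(x)\le\cosh sx$ for $|x|\le\rho_1$ (for all $x$ if $k=0$).
\end{lemma}

\begin{proof}
The functions of the stated form are the even solutions of
$(\partial^2-s^2)(\partial^2-t^2)^kU=0$. They form a space of dimension $k+1$, so
a nonzero one vanishes at the $\rho_j$. It has at most $2k+1$ real zeros, and
their number is even by parity. Hence the $\pm\rho_j$ are simple and there are no
others. In particular we can normalize $U(0)=1$.

We prove the inequalities by induction, the case $k=0$ being trivial. For $k\ge1$
put
\[
 V=U''-s^2U,\qquad G=\cosh^2(sx)\Big(\frac{U}{\cosh sx}\Big)',
 \qquad\text{so that}\qquad G'=V\cosh sx .
\]
The function $V$ is a nonzero even element of $\cE_{k,0}$, so it has at most
$2k-2$ real zeros. Thus $G$ has at most $2k-1$. By Rolle's theorem $G$ vanishes
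in each of the $2k-1$ gaps between the zeros of $U$. Since $G$ is odd, its only
zero in $(-\rho_1,\rho_1)$ is the origin, and that zero is simple. Therefore
$U/\cosh sx$ decreases from $1$ to $0$ on $[0,\rho_1]$. This proves
$U\le\cosh sx$ there, and also $V(0)=G'(0)<0$.

Now consider
\[
 \tilde U=\frac{(t^2-\partial^2)U}{t^2-s^2}=U-\frac{V}{t^2-s^2}\,.
\]
It has the stated form with $k-1$ in place of $k$, and with the same coefficient
$\kappa$. It satisfies $\tilde U(0)>1$. By Rolle's theorem for $\partial+t$ and
$\partial-t$, it has at least $2k-2$ distinct real zeros, hence $k-1$ positive
ones. The induction hypothesis gives $\kappa/\tilde U(0)\ge1$.
\end{proof}

\begin{proposition}\label{prop:bound}
For all $n\ge1$ and $0<s<t$,
\begin{equation}\label{bound}
 0\le\cL(s)\le Q(0)\cosh(r_1s)\,.
\end{equation}
\end{proposition}

\begin{proof}
The function $fw$ is even and annihilates $\cE_{n,0}$. Hence
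$\int fUw\,dx=\kappa\cL(s)$ for every $U$ in Lemma~\ref{lem:U} with $k\le n$.

Choose first $U$ with positive zeros $r_1,\dots,r_n$. Then $fU\ge0$, so
$\cL(s)\ge0$. Choose next $U$ with positive zeros $r_2,\dots,r_n$. Then $fU\le0$
for $|x|\ge r_1$, while $fU\le\cosh(r_1s)$ for $|x|\le r_1$. Since $\kappa\ge1$,
the upper bound follows.
\end{proof}

The bound \eqref{bound} is uniform in $n$ and $t$, but it only concerns real $s$.
The Phragm\'en--Lindel\"of argument familiar from Hardy's uncertainty
principle~\cite{Har} shows that this is enough to control a support.

\begin{lemma}\label{lem:PL}
Let $h$ be real, with $\int|h|e^{\theta x^2}dx<\infty$ for some $\theta>0$, and
let $r\ge0$. If $|\int he^{sx}dx|\le Ce^{rs}$ for all $s>0$, then $h=0$ almost
everywhere on $(r,\infty)$.
\end{lemma}

\begin{proof}
Consider the entire function $F(z)=\int_r^\infty h(x)e^{z(x-r)}dx$, with
$z=u+iv$. The corresponding integral over $(-\infty,r)$ is bounded for $z>0$. So
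there is a constant $B$ such that $|F|\le B$ on the positive axis and on the half
plane $u\le0$, and $|F|\le Be^{u^2/4\theta}$ everywhere.

For $\delta>0$, the function $F(z)e^{i\delta z^2}$ has modulus
$|F|e^{-2\delta uv}$. In the first quadrant this is at most $B$ when $v=0$ and
when $v\ge u/(8\theta\delta)$. The remaining sector has opening less than
$\pi/2$, and the function has order at most two. By the Phragm\'en--Lindel\"of
principle the bound holds there too. Letting $\delta\to0$ and using
$F(\bar z)=\overline{F(z)}$, we see that $F$ is bounded on $\C$. It tends to zero
along the negative axis, so $F=0$.
\end{proof}

\begin{proposition}\label{prop:gap}
Suppose $\tau>0$ and $\int we^{2\tau x^2}dx<\infty$. For all large $n$ there is
$t_n>0$ with $S(n,t_n)=\tau$, and $r_1(n,t_n)\to\infty$.
\end{proposition}

\begin{proof}
If $S\le\tau$, then $|f(x)|\le e^{\tau|x|^2}$ on $\C$. Any sequence of pairs
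$(n,t)$ with $S\le\tau$ thus has a subsequence along which $f$ converges to an
even entire function $f_\infty$ with $f_\infty(0)=1$. By dominated convergence,
$\cL$ tends to $\cL_\infty(s)=\int f_\infty we^{sx}dx$ locally uniformly on $\C$.
The zeros of $f_\infty$ are isolated, so $f_\infty w$ does not vanish almost
everywhere on any half line. We draw three conclusions.

(a) There is no sequence with $S\le\tau$, $n\to\infty$ and $t$ bounded. Indeed,
$\cL$ has a zero of order at least $n$ at $s=t$. All derivatives of $\cL_\infty$
would vanish at a limit point of $t$, giving $f_\infty w=0$.

(b) There is no sequence with $S\le\tau$, $t\to\infty$ and $r_1\le r<\infty$.
Indeed, \eqref{bound} would give $|\cL_\infty(s)|\le Q(0)e^{rs}$ for all $s>0$.
By Lemma~\ref{lem:PL}, $f_\infty w$ would vanish on $(r,\infty)$.

(c) For fixed $n$, we have $r_1\to\infty$ as $t\to\infty$. Otherwise take a
sequence with $r_1$ bounded, and divide $f$ by the largest modulus of its
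coefficients. This number is at least one, so \eqref{bound} persists. A
subsequence converges to a nonzero polynomial, and the argument of (b) applies.

By (a), $S(n,1)>\tau$ for large $n$. By (c), $S(n,t)\to0$ as $t\to\infty$.
Continuity provides $t_n$. Then $t_n\to\infty$ by (a), and $r_1\to\infty$ by (b).
\end{proof}

\subsection*{Classification of the potentials}

We can now pass to the limit in \eqref{reduce}.

\begin{proposition}\label{prop:limit}
For each $k\ge1$ the following limits hold locally uniformly on $\C^k$.
\begin{itemize}
\item[(1)] If $n=1$ and $t\to\infty$, then $\cD_k\to\cZ_k[w]$.
\item[(2)] If $\tau$ and $t=t_n$ are as in Proposition~\ref{prop:gap} and
 $n\to\infty$, then $\cD_k\to\cZ_k[e^{-\tau x^2}w]$.
\end{itemize}
\end{proposition}

\begin{proof}
In case (1) put $\tau=0$. There
$r_1^2=\int x^2\cosh(tx)w\,dx/\int\cosh(tx)w\,dx$ tends to infinity, because the
support is unbounded. So in both cases $r_1\to\infty$ and $S\to\tau$.

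Let $z_{j,1}>z_{j,2}>\cdots$ be the zeros of $p_j$. Interlacing gives
$z_{j,l}\ge z_{0,l}\ge z_{j,l+j}$. Hence
\[
 z_{j,n}\ge r_1,\qquad
 S-\frac{j}{r_1^2}\le\sum_{l=1}^n\frac1{z_{j,l}^2}\le S .
\]
For fixed $j$, the polynomial $f_j=\prod_{l\le n}(1-x^2/z_{j,l}^2)$ therefore
tends to $e^{-\tau x^2}$. On $\R$ its modulus is eventually at most $1+x^2$ in
case (1), and at most $e^{\tau x^2}$ in case (2).

By parity, $p_j$ is a constant multiple of $\pi_jf_j$, where $\pi_j$ is a real
polynomial of degree $j$ whose coefficient vector has norm one. Along a
subsequence, $\pi_j\to\pi_j^\infty\ne0$ for all $j<k$. Recall that $p_j$ is
orthogonal to $1,\dots,x^{j-1}$ with weight $w$. By dominated convergence,
$\pi_j^\infty$ is orthogonal to the same monomials with weight $e^{-\tau x^2}w$.
It must therefore have degree exactly $j$.

After rescaling its columns, the right side of \eqref{reduce} thus converges to a
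nonzero multiple of $\cZ_k[e^{-\tau x^2}w]$. The normalization $\cD_k(0)=1$ fixes
the multiple. The argument applies to every subsequence, so the whole sequence
converges.
\end{proof}

\begin{proof}[Proof of (i)$\Rightarrow$(ii)$\Rightarrow$(iii) in
Theorem~\ref{main}]
Assume (i). By Lemma~\ref{lem:pos}, $w$ is even and $(P_n)$ holds for infinitely
many $n$. By \eqref{inherit} and Proposition~\ref{prop:limit}(1), $(P_{l+1})$
implies $(P_l)$. This proves (ii).

Assume (ii), and take $\theta$ from Lemma~\ref{lem:two}. By \eqref{inherit} and
Proposition~\ref{prop:limit}(2), the weight $e^{-\tau x^2}w$ satisfies (ii) for
$0<\tau\le\theta/2$. It is again admissible and integrable against
$e^{\theta x^2}$, so the step can be repeated with the same $\theta$. Hence
$e^{-\tau x^2}w$ satisfies (ii) for every $\tau>0$. Its Fourier transform has
only real zeros by Lemma~\ref{lem:two}, and Newman's theorem gives (iii).
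\end{proof}

Thus, for an admissible weight outside the class \eqref{newman}, there is no
Hermitian dual in any sufficiently large even size. We list some instances.
\begin{itemize}
\item Let $W$ be a real entire function, for example a polynomial, with $e^{-W}$
 admissible. Then $w$ has no complex zeros, so \eqref{newman} holds only for
 $W=\alpha x^4+\beta x^2+\mathrm{const}$.
\item For $W=x^{2k}$ with $k\ge3$, the function $Q$ has order less than two, and
 it has only real zeros by a theorem of P\'olya~\cite{Pol}. So $(P_1)$ holds,
 while $(P_n)$ fails for all large $n$.
\item Let $w$ be the positive even kernel whose Fourier transform is Riemann's
 function $\Xi$. An interpretation of $\Xi$ as an averaged characteristic
 polynomial, with a Kontsevich-type integral for several insertions, was proposed
 in~\cite{McG}. For the model \eqref{ZN} with this weight, $(P_1)$ is equivalent
 to the Riemann hypothesis by Lemma~\ref{lem:two}. However, $(P_n)$ fails
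 unconditionally for all large $n$. Indeed, as Newman observed,
 $(1+r)e^{-r}\ge e^{-r^2/2}$ for $r\ge0$, so \eqref{newman} forces
 $W(x)\le Cx^4$ for large $|x|$. Riemann's kernel decays doubly exponentially.
\end{itemize}

\section{Supermatrix model and characteristic polynomial ratio}\label{sec:super}

In this section $w$ has the form \eqref{newman}. It is then entire, and all its
zeros are on the imaginary axis. For $N\ge M$ we take the determinantal formula
of~\cite{Kim} as the definition of the supermatrix partition function,
\begin{equation}\label{ZNM}
 \cZ_{N,M}(a;b)=\frac1{\Delta_{N,M}(a;b)}
 \det\begin{pmatrix}Q^{(k-1)}(a_j)\\ R(a_j;b_l)\end{pmatrix},
 \qquad
 \Delta_{N,M}(a;b)=\frac{\Delta_N(a)\Delta_M(b)}{\prod_{j,l}(a_j-b_l)}\,.
\end{equation}
The indices range over $j\le N$, $k\le N-M$ and $l\le M$. In particular
$\cZ_{N,0}\doteq\cZ_N$.

The kernel $R$ needs a contour on which $1/w$ decays. For $b\notin\R$ put
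$\epsilon=\mathrm{sgn}\,\mathrm{Im}\,b$. Let $\Gamma_\epsilon$ be the boundary of
\[
 \Omega_\epsilon=\{y:\ |y|>1,\ |\arg(-\epsilon y)|<\pi/3\},
\]
oriented upwards. We set
\begin{equation}\label{R}
 R(a;b)=\frac1{2\pi}\int_\R dx\int_{\Gamma_\epsilon}dy\,
 \frac{w(x)}{w(y)}\,\frac{e^{iax-iby}}{x-y}
 +\frac{e^{-i\epsilon(a-b)}}{a-b}\,.
\end{equation}
The contours cross transversally at $-\epsilon$, so the singularity is
integrable. Convergence at infinity is shown below. The last term is a boundary
term of Efetov--Wegner type; see~\cite{Kie}.

\subsection*{Finite matrices}

Suppose first that $\alpha=0$ and the product in \eqref{newman} is finite. Then
$w=P(x)e^{-\gamma x^2/2}$ with $\gamma>0$, where the polynomial $P$ has zeros
$i\sigma_1,\dots,i\sigma_L$ with $\sigma_k\in\R$. Let $H$ be the $L\times L$
random Hermitian matrix with density proportional to
\begin{equation}\label{H}
 e^{-\Tr H^2/2\gamma+\Tr H\Sigma},\qquad
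 \Sigma=\mathrm{diag}(\sigma_1,\dots,\sigma_L),
\end{equation}
and put $\xi(z)=e^{-z^2/2\gamma}\det(z-H)$. The following is a version of the
Gaussian duality~\cite{BH2,DE}. We prove it by the determinantal method
of~\cite{Kim}, because the contours and the boundary term matter in the limit.

\begin{proposition}\label{prop:finite}
For such a weight, $N\ge M$ and $b_l\notin\R$,
\begin{equation}\label{exact}
 \cZ_{N,M}(a;b)\doteq\E\,\frac{\xi(a_1)\cdots\xi(a_N)}{\xi(b_1)\cdots\xi(b_M)}\,.
\end{equation}
\end{proposition}

\begin{proof}
On the rays of $\Gamma_\epsilon$ we have $\mathrm{Re}\,y^2=-|y|^2/2$, so $1/w$
has Gaussian decay there. For $x\notin\overline{\Omega}_\epsilon$ define
\[
 \eta(x)=\frac{w(x)}{2\pi}\int_{\Gamma_\epsilon}
 \frac{e^{-iby}}{w(y)}\,\frac{dy}{x-y}\,.
\]
This function continues to an entire function, which vanishes at the zeros of $P$
with at least the same multiplicities. In $\Omega_\epsilon$ it equals the same
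expression plus $i\epsilon e^{-ibx}$. The extra term decays along
$\R\cap\Omega_\epsilon$, and its Fourier integral over that half line is the last
term of \eqref{R}. Hence $\eta$ is integrable on $\R$, and
$R(a;b)=\int\eta(x)e^{iax}dx$ for real $a$.

Integration by parts in $y$ gives
\begin{equation}\label{ode}
 \eta'(x)+ib\,\eta(x)=\frac1{2\pi}\int_{\Gamma_\epsilon}dy\,
 \frac{e^{-iby}}{w(y)}\,\frac{w'(x)-w(x)w'(y)/w(y)}{x-y}\,.
\end{equation}
The right side is $e^{-\gamma x^2/2}$ times a polynomial of degree at most $L$.
Taking Fourier transforms, $(a-b)R(a;b)$ is $e^{-a^2/2\gamma}$ times a polynomial
in $a$ of degree at most $L$. By \eqref{R} its value at $a=b$ is $1$. Thus
\begin{equation}\label{rowR}
 e^{(z^2-b^2)/2\gamma}R(z;b)=\frac1{z-b}
 +(\text{a polynomial in $z$ of degree}<L).
\end{equation}
Also $e^{z^2/2\gamma}Q^{(k)}(z)$ is a polynomial of degree exactly $L+k$.

Let $\chi_1,\dots,\chi_L$ be the functions $z^re^{\sigma z}$, where $\sigma$ is an
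eigenvalue of $\Sigma$ and $r$ is less than its multiplicity. The functions
$x^kw$ and $\eta$ vanish at $i\sigma$ with that multiplicity. Fourier inversion,
continued to $x=i\sigma$, gives
\begin{equation}\label{orth}
 \int_\R dz\,Q^{(k)}(z)\chi_j(z)=\int_\R dz\,R(z;b)\chi_j(z)=0 .
\end{equation}

By the HCIZ formula, the eigenvalue density of $H$ is proportional to
$\Delta_L(\lambda)\det\chi_j(\lambda_k)\prod_k e^{-\lambda_k^2/2\gamma}$.
Therefore
\begin{equation}\label{ratio}
 \E\,\frac{\prod_j\det(a_j-H)}{\prod_l\det(b_l-H)}
 \doteq\frac1{\Delta_{N,M}(a;b)}\int\prod_{k=1}^L
 d\lambda_k\,e^{-\lambda_k^2/2\gamma}\chi_k(\lambda_k)\;
 \Delta_{L+N,M}(\lambda,a;b)\,.
\end{equation}
Up to sign, $\Delta_{L+N,M}$ is the determinant with rows $z^r$, $r<L+N-M$, and
$(z-b_l)^{-1}$, evaluated at $z=\lambda_1,\dots,\lambda_L,a_1,\dots,a_N$;
see~\cite{BF}. By row operations we replace $z^{L+k}$ with
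$e^{z^2/2\gamma}Q^{(k)}(z)$, and $(z-b_l)^{-1}$ with the left side of
\eqref{rowR}. After integration, these $N$ rows vanish in the first $L$ columns
by \eqref{orth}. The determinant factorizes, and its size $L$ block is the
nonzero normalization of the density. So \eqref{ratio} is proportional to
$\prod_je^{a_j^2/2\gamma}\prod_le^{-b_l^2/2\gamma}\,\cZ_{N,M}(a;b)$.
\end{proof}

Equation \eqref{ode} also explains the boundary term. Its Fourier transform is
\[
 \cZ_{1,1}(a;b)=\frac1{2\pi i}\int_\R dx\int_{\Gamma_\epsilon}dy\,
 \frac{W'(x)-W'(y)}{x-y}\,e^{-W(x)+W(y)+iax-iby}\,.
\]
Up to normalization, this is the $\mathrm U(1|1)$ integral with its two Grassmann
entries integrated out directly, without diagonalization.

\subsection*{Scaling limit}

\begin{theorem}\label{thm:super}
Let $w$ have the form \eqref{newman}. There is one sequence of ensembles
\eqref{H}, with associated functions $\xi_\nu$, such that for all $N\ge M\ge0$
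and suitable constants $C_{N,M,\nu}$,
\[
 \cZ_{N,M}(a;b)=\lim_{\nu\to\infty}C_{N,M,\nu}\,
 \E\,\frac{\xi_\nu(a_1)\cdots\xi_\nu(a_N)}{\xi_\nu(b_1)\cdots\xi_\nu(b_M)}
\]
locally uniformly on $\C^N\times(\C\setminus\R)^M$.
\end{theorem}

\begin{proof}
Put $\phi(r)=(1+r)e^{-r}$ and $w_\nu=Kx^{2m}v_\nu$, where
\[
 v_\nu(x)=e^{-\beta x^2}\,
 \phi\Big(\sqrt{2\alpha/\nu}\;x^2\Big)^{\nu}\prod_{j\le\nu}\phi(x^2/c_j^2)\,.
\]
Then $w_\nu\to w$ locally uniformly on $\C$. Each $w_\nu$ is a polynomial with
imaginary zeros times $e^{-\gamma_\nu x^2/2}$, where
\[
 \gamma_\nu/2=\beta+\sqrt{2\alpha\nu}+\sum_{j\le\nu}c_j^{-2}
\]
is positive for all $\nu$ from some $\nu_0$ on. So
Proposition~\ref{prop:finite} applies to $w_\nu$ for $\nu\ge\nu_0$.

The function $-r^{-2}\log\phi(r)=\int_0^1u(1+ru)^{-1}du$ is positive and
decreasing for $r>0$. Hence $v_\nu$ is nonincreasing in $\nu$ on the real line,
and
\[
 0<v_\nu(x)\le v_{\nu_0}(x)\le Ce^{-\delta x^2},\qquad x\in\R,\quad\nu\ge\nu_0,
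\]
for some $\delta>0$. On the rays of $\Gamma_\pm$ we have
$y^2=|y|^2e^{\pm2\pi i/3}$. The identity
\[
 |\phi(re^{\pm2\pi i/3})|^2\,\phi(r)=1+r^3
\]
gives $|v_\nu(y)|^2v_\nu(|y|)\ge1$ there. Thus
$|v_\nu(y)|^{-1}\le\sqrt C\,e^{-\delta|y|^2/2}$ on the rays. On the circular arcs,
$w_\nu$ converges uniformly to a function without zeros.

These bounds show that \eqref{R} converges. By dominated convergence, the
functions $Q^{(k)}(a)$ and $(a-b)R(a;b)$ for $w_\nu$ tend locally uniformly to
those for $w$. The same then holds for $\cZ_{N,M}$, and \eqref{exact} completes
the proof.
\end{proof}

For $M=0$ we have shown that $\cZ_N[w_\nu]\to\cZ_N[w]$ and that $\cZ_N[w_\nu]$ is
a constant times $\E\prod_j\xi_\nu(a_j)$. Evaluating at $a=0$, we see that the
constant is real, and positive when $N$ is even. Its real $N$-th root can be
absorbed in $g_\nu$. This proves (iii)$\Rightarrow$(iv). Since (iv) contains (i),
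the proof of Theorem~\ref{main} is complete.

\section{Discussion}

For admissible weights, we have determined when the external source can be read
as a characteristic polynomial of a random Hermitian matrix in all sizes.
Although the dual ensemble was arbitrary, it can always be replaced by a sequence
of Gaussian ensembles with a real source, and the same sequence then represents
the supermatrix partition functions. The Fourier duality of~\cite{Kim} holds far
beyond this class. It is this generality that allows positivity to be transported
from one potential to another. The necessity proof used only that
$\det(a-H_\nu)$ is real for real $a$. It therefore applies unchanged to real
non-symmetric matrices, and to limits of moments of arbitrary real random
functions.

The assumption of unbounded support cannot be dropped. Let $w$ be the indicator
function of $[-1,1]$. Integration by parts shows that the functions
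$a^NQ^{(k)}(a)$, $k<N$, span the solutions of $(\partial^2+1)^Nu=0$ that vanish
to order $N$ at the origin. Hence $\cZ_N(a)$ is proportional to
\[
 \frac{1}{\Delta_{2N}(a)}
 \det\big(a_j^{k-1}e^{ia_j}\ \big|\ a_j^{k-1}e^{-ia_j}\big)_{j\le2N,\ k\le N}
 \qquad\text{at}\quad a_{N+1}=\dots=a_{2N}=0 .
\]
This function of $2N$ variables is the bulk limit of the GUE average of $2N$
characteristic polynomials~\cite{BH1,DL}. For even $N$ the factor $(\det H)^N$
can be absorbed in the law of $H$, so $\cZ_N$ has a Hermitian dual. We have not
classified the weights of bounded support.

Two other problems remain open. Our argument uses $w\ge0$ to locate the zeros of
the polynomials $p_j$, so it does not cover oscillatory weights such as the cubic
Kontsevich potential. It also relies on compactness, and gives no bound on the
first size at which positivity fails. It would be interesting to find this size
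for the sextic potential.

\begin{thebibliography}{99}

\bibitem{AEK} O.~Ajanki, L.~Erd\H{o}s and T.~Kr\"uger, \emph{Singularities of
solutions to quadratic vector equations on the complex upper half-plane},
Comm. Pure Appl. Math. \textbf{70} (2017) 1672.

\bibitem{BF} E.~L.~Basor and P.~J.~Forrester, \emph{Formulas for the evaluation
of Toeplitz determinants with rational generating functions},
Math. Nachr. \textbf{170} (1994) 5.

\bibitem{BK} P.~M.~Bleher and A.~B.~J.~Kuijlaars, \emph{Random matrices with
external source and multiple orthogonal polynomials}, arXiv:math-ph/0307055.

\bibitem{BH1} E.~Br\'ezin and S.~Hikami, \emph{Characteristic polynomials of
random matrices}, Commun. Math. Phys. \textbf{214} (2000) 111.

\bibitem{BH2} E.~Br\'ezin and S.~Hikami, \emph{Characteristic polynomials of
random matrices at edge singularities}, arXiv:math-ph/0004018.

\bibitem{BH3} E.~Br\'ezin and S.~Hikami, \emph{Intersection theory from duality
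and replica}, Commun. Math. Phys. \textbf{283} (2008) 507.

\bibitem{Des} P.~Desrosiers, \emph{Duality in random matrix ensembles for all
$\beta$}, Nucl. Phys. B \textbf{817} (2009) 224.

\bibitem{DE} P.~Desrosiers and B.~Eynard, \emph{Supermatrix models, loop
equations, and duality}, J. Math. Phys. \textbf{51} (2010) 123304.

\bibitem{DL} P.~Desrosiers and D.-Z.~Liu, \emph{Scaling limits of correlations of
characteristic polynomials for the Gaussian $\beta$-ensemble with external
source}, arXiv:1306.4058.

\bibitem{DX} D.~K.~Dimitrov and Y.~Xu, \emph{Wronskians of Fourier and Laplace
transforms}, arXiv:1606.05011.

\bibitem{EKS} L.~Erd\H{o}s, T.~Kr\"uger and D.~Schr\"oder, \emph{Cusp
universality for random matrices I: local law and the complex Hermitian case},
arXiv:1809.03971.

\bibitem{For} P.~J.~Forrester, \emph{Dualities in random matrix theory},
arXiv:2501.07144.

\bibitem{Har} G.~H.~Hardy, \emph{A theorem concerning Fourier transforms},
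J. London Math. Soc. \textbf{8} (1933) 227.

\bibitem{HHKS} A.~Hashimoto, M.-x.~Huang, A.~Klemm and D.~Shih,
\emph{Open/closed string duality for topological gravity with matter},
arXiv:hep-th/0501141.

\bibitem{Kie} M.~Kieburg, \emph{On the Efetov--Wegner terms by diagonalizing a
Hermitian supermatrix}, J. Phys. A \textbf{44} (2011) 285210.

\bibitem{Kim} T.~Kimura, \emph{Duality and integrability of supermatrix model
with external source}, arXiv preprint (October 2014), IPHT-T14/118, RIKEN-MP-94.

\bibitem{McG} M.~McGuigan, \emph{Riemann hypothesis, matrix/gravity
correspondence and FZZT brane partition functions}, arXiv:0708.0645.

\bibitem{New} C.~M.~Newman, \emph{Fourier transforms with only real zeros},
Proc. Amer. Math. Soc. \textbf{61} (1976) 245.

\bibitem{NW} C.~M.~Newman and W.~Wu, \emph{Constants of de Bruijn--Newman type in
analytic number theory and statistical physics}, arXiv:1901.06596.

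\bibitem{Pol} G.~P\'olya, \emph{\"Uber trigonometrische Integrale mit nur reellen
Nullstellen}, J. Reine Angew. Math. \textbf{158} (1927) 6.

\end{thebibliography}

\end{document}
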